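# Critical Dimensions for Distribution-Free Binary Expansion Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance binary expansion tests of independence make every coordinate uniform, weight the cross-covariances of binary interactions, and refer a studentized statistic to the standard normal law. The copulas of the two vectors remain unknown. We ask when uniform marginals alone guarantee the normal limit. The answer depends on the smaller of the two dimensions, $d$. With identity weights, the limit holds for all copulas if and only if $d\le2$, and for equicorrelated Gaussian data it fails above an explicit correlation. Among rotation-invariant weights, which include those of distance covariance and of Gaussian kernels with any bandwidth, a choice valid for all copulas exists if and only if $d\le3$. In dimension three every radially decreasing weight fails, but a weight on a lacunary family of spheres is valid uniformly over copulas and gives a consistent test. Its spectral rate is optimal up to logarithmic factors. The proof uses the decay of spherical Fourier averages of fractal measures.

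## 1. Introduction

A test of independence between $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ is easiest to use when its critical value does not depend on the laws of $X$ and $Y$. For scalar variables, the probability integral transform achieves this. For vectors, transforming each coordinate still leaves two unknown copulas, which may have unbounded densities or no densities at all.

One line of work applies fixed kernels to the transformed coordinates (Póczos et al., 2012; Böttcher, 2020). As for distance covariance (Székely et al., 2007), fixed kernels lead to weighted chi-square limits with unknown weights. A second line obtains normal limits from the theory of degenerate U-statistics (Hall, 1984; de Jong, 1987). Li & Yuan (2024) shrink the bandwidth of a Gaussian kernel and assume Sobolev densities, while Gao et al. (2021) let the dimension grow. A third line changes the statistic, through optimal transport ranks (Shi et al., 2022; Deb & Sen, 2023) or sample splitting (Shekhar et al., 2023).

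Building on the binary expansions of Zhang (2019), Yang et al. (2026) propose CoBET and its weighted extension as distribution-free tests with normal calibration. Their limit theorem assumes two trace conditions. These conditions involve the unknown copulas, so they leave a question open: can the weights be chosen so that the normal limit needs no assumption on the copulas?

In this paper, we answer that question for three classes of weights. With $d=\min(p,q)$, a normal null limit can be guaranteed exactly in the following cases.

| Weights | For every pair of copulas | Uniformly over copulas |
|---|---|---|
| Identity (CoBET) | $d\le2$ | $d=1$ |
| Radially decreasing | $d\le2$ | $d\le2$ |
| Rotation-invariant | $d\le3$ | $d\le3$ |

The positive results need neither trace conditions nor densities. In the last two rows, the negative results cover every deterministic sequence of weights in the class, and hence every bandwidth schedule.

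Section 2 defines the statistics and states the results. Section 3 concludes, and the proofs are in the Appendix.

## 2. Weighted Statistics and Their Null Calibration

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with continuous marginals, and let $p,q$ be fixed. The null hypothesis is $H_0:X\perp Y$. As in Yang et al. (2026), we apply the marginal distribution functions, obtaining $U_i\in[0,1)^p$ and $V_i\in[0,1)^q$. Their laws are the two *copulas*. Ranks are treated in Section 2.4.

Put $N=2^K$. Keeping $K$ binary digits of each coordinate amounts to observing $[u]=\lfloor Nu\rfloor/N$. We assume throughout that
$$K=K(n)\to\infty,\qquad N^{p+q}=o(n^2).\tag{1}$$
The second condition says that, when all coordinates are independent, the expected number of pairs sharing all their digits diverges. Constants in $\lesssim$ depend only on $p,q$, unless a particular copula has been fixed.

### 2.1. The statistic and a spectral criterion

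Let $a_{ij}=\vec A_i^\top W_A\vec A_j$ and $b_{ij}=\vec B_i^\top W_B\vec B_j$ be the weighted inner products of the binary interaction vectors. With avg denoting an average over distinct indices, define
$$
\begin{aligned}
T(a,b)&=\operatorname{avg}a_{ij}b_{ij}-2\operatorname{avg}a_{ij}b_{jk}+\operatorname{avg}a_{ij}b_{kl}\\
&=\tfrac14\operatorname{avg}\,(a_{ij}-a_{ik}-a_{lj}+a_{lk})(b_{ij}-b_{ik}-b_{lj}+b_{lk}).
\end{aligned}
$$
The test of Yang et al. (2026) rejects for large values of
$$Z_n=\binom n2^{1/2}\frac{T(a,b)}{\sqrt{T(a,a)\,T(b,b)}},\qquad 0/0:=0 .$$
This statistic is unchanged if we multiply $a_{ij}$ by a positive constant or add $f_i+f_j$ to it. In all our cases we may therefore write $a_{ij}=k_A([U_i]-[U_j])$, and likewise for $b$.

For CoBET, $k(x)=\mathbf 1\{x=0\}$. More generally, a *weight* is a nonzero symmetric measure $\nu$ on $\mathbb R^p\setminus\{0\}$ with $\int\min(1,|t|^2)\,d\nu<\infty$. Up to an additive constant, its kernel is $k(x)=\int(\cos\langle t,x\rangle-1)\,\nu(dt)$. Then
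$$\mathbb E\,T(a,b)=\iint\big|\varphi_{[U],[V]}-\varphi_{[U]}\varphi_{[V]}\big|^2\,d\nu_A\,d\nu_B ,\tag{2}$$
where $\varphi$ denotes a characteristic function. This is the functional $\mathcal V_{W,K}^2$ of Yang et al. (2026), with $\nu_A(dt)=w_0^2(t)\,dt$. In its matrix form we retain the phase factors from their Theorem 2.1.

A weight is *radial* if it is rotation-invariant. It is *monotone* if it has a density that is a nonincreasing function of $|t|$. Weights are deterministic, but may depend on $n$.

We call a test *distribution-free* if $Z_n\Rightarrow\mathcal N(0,1)$ under $H_0$ for every pair of copulas. It is *uniformly distribution-free* if this also holds when the copulas vary with $n$. It *breaks down* at a pair of copulas if, under $H_0$, for some $C<\infty$,
$$\limsup_n\mathbb P(Z_n>z)\ge e^{-Cz}\qquad\text{for all }z\ge1 .$$
In that case the ratio of true to nominal size is unbounded as the nominal size tends to zero.

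Let $\sigma$ be the law of $[U]$, and let $h(x,y)$ be $k(x-y)$ centered in both variables under $\sigma$. It defines a positive semidefinite operator on $L^2(\sigma)$, with largest eigenvalue $\lambda$ and Hilbert–Schmidt norm $s$. Set
$$\rho=\frac\lambda s,\qquad L=\max\Big\{\frac{\|h\|_\infty}{s},\ \max_x\frac{\mathbb E\,h(x,[U])^2}{s^2}\Big\}\ge1 .$$
Subscripts $A$ and $B$ refer to the two vectors. The trace conditions of Yang et al. (2026) say that $\rho_A\to0$ and $\rho_B\to0$.

**Lemma 2.1.** *Assume $H_0$, and let $L_AL_B=o(n)$ along a sequence of sample sizes, weights and copulas. If $\rho_A\rho_B\to0$, then $Z_n\Rightarrow\mathcal N(0,1)$. If $\rho_A\rho_B\ge c>0$, then $\liminf\mathbb P(Z_n>z)\ge e^{-Cz}$ for all $z\ge1$, with $C$ depending only on $c$.*

This is a studentized form of the classical invariance principle for quadratic statistics (Rotar', 1979; Huang et al., 2023). Our task is to control $\rho$ over all copulas.

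### 2.2. Identity weights

**Theorem 2.2.**

*(a) CoBET is uniformly distribution-free if and only if $d=1$.*

*(b) CoBET is distribution-free if and only if $d\le2$.*

*(c) Let $X$ and $Y$ be independent Gaussian vectors whose coordinates have common correlations $r_X$ and $r_Y$ in $[0,1)$. If $(p-1)r_X\le1$ or $(q-1)r_Y\le1$, then $Z_n\Rightarrow\mathcal N(0,1)$. Otherwise CoBET breaks down.*

For $p=q=10$, within-vector correlations above $1/9$ already cause breakdown. The main simulations of Yang et al. (2026) do not test this regime, because one of their vectors has independent coordinates under the null.

### 2.3. Rotation-invariant weights

Put $m=\lfloor K/2\rfloor$ and define
$$k^{\rm mon}(x)=\sum_{j=0}^m2^je^{-4^j|x|^2},\qquad k^{\rm sph}(x)=e^{-|x|^2}+\sum_{j=1}^m\frac{\sin(2^j|x|)}{|x|}.$$
The first kernel has a monotone weight. In $\mathbb R^3$, the weight of the second is a Gaussian plus mass $2^j$ spread uniformly on each sphere $|t|=2^j$. Projection gives a radial weight for $p<3$.

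**Theorem 2.3.**

*(a) Let $k_B(y)=-|y|$, the distance covariance kernel. Take $k_A=k^{\rm sph}$ with $p\le3$, or $k_A=k^{\rm mon}$ with $p\le2$. For every $q$, the test is uniformly distribution-free and consistent against every fixed alternative.*

*(b) If $d\ge4$, every sequence of pairs of radial weights breaks down at some pair of absolutely continuous copulas. If $d\ge3$, the same holds for monotone weights.*

The thresholds have an informal explanation. Normalize a kernel with frequencies of size $1/\delta$ so that $k(0)=1$. A copula can put mass $\delta$ in a cube of side $\delta$, which creates one eigenvalue of order $\delta$. The diffuse part of the copula must hide this eigenvalue. Its Hilbert–Schmidt norm is of order $\delta^{p/2}$ if the frequencies fill a ball, and $\delta^{(p-1)/2}$ if they lie on a sphere. These quantities tie with $\delta$ at $p=2$ and $p=3$, respectively. Part (a) breaks both ties by summing over scales.

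In dimension three, the gain from doing so is necessarily slow.

**Theorem 2.4.** *For $p=3$ and all large $K$,*
$$K^{-1/2}\ \lesssim\ \inf_{\nu\ \rm radial}\ \sup_{\rm copulas}\ \rho\ \lesssim\ K^{-1/2}\log^2K .$$

### 2.4. Other weights and empirical ranks

The obstruction disappears once the weight may favor the coordinate axes. On the grid, $\mathbf 1\{x_r=0\}$ is the Fourier transform of the uniform law on the segment $[-\pi N,\pi N]$ of the $r$th axis.

**Proposition 2.5.** *For all $p,q$, the conclusions of Theorem 2.3(a) hold with $k_A(x)=e^{-|x|^2}+N\sum_{r=1}^p\mathbf 1\{x_r=0\}$.*

Known marginals are also unnecessary when the depth grows more slowly.

**Proposition 2.6.** *Suppose $N^{2\max(p,q)+2}=o(n)$. All statements about $H_0$ in Theorems 2.2 and 2.3 and Proposition 2.5 remain true if each transformed coordinate is replaced by $(\mathrm{rank}-1)/n$.*

## 3. Conclusion

Uniform marginals justify the normal calibration of CoBET exactly up to dimension two. Rotation-invariant weights can extend this to dimension three and no further. By Theorem 2.4, the three-dimensional construction is mainly of theoretical interest. The axis weights of Proposition 2.5 achieve the much faster rate $\rho\lesssim2^{-K/2}$ in every dimension. We have not treated data-dependent weights such as those of wa-dCoBET, and we do not know whether the factor $\log^2K$ is needed.

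## Impact Statement

This work is theoretical. It identifies settings in which small normal-based p-values overstate the evidence for dependence, and gives weights that avoid the problem asymptotically.

# A. Detailed Proofs

Let $\mathcal D_l$ be the family of dyadic cubes of side $2^{-l}$. Uniform marginals give
$$\sigma(Q)\le2^{-l}\qquad(Q\in\mathcal D_l,\ 0\le l\le K).\tag{3}$$
Centering is an orthogonal projection. With suprema taken over the grid, we therefore have
$$s^2\le\iint k(x-y)^2d\sigma d\sigma,\quad\|h\|_\infty\le4\|k\|_\infty,\quad\max_x\mathbb Eh(x,[U])^2\le4\max_x\mathbb Ek(x-[U])^2.\tag{4}$$
If the operator $G$ with kernel $k(x-y)$ on $L^2(\sigma)$ is positive semidefinite, eigenvalue interlacing gives
$$\lambda\le\|G\|,\qquad s^2\ge\|G\|_{\rm HS}^2-\|G\|^2.\tag{5}$$
For $l\ge1$, let $\beta_l$ be the copula with density $2^{l(p-1)}$ on $[0,2^{-l})^p$, density $(1-2^{-l})^{1-p}$ on $[2^{-l},1)^p$, and density zero elsewhere.

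## A.1. Proof of Lemma 2.1

Use the centered kernels, normalize $s_A=s_B=1$, and put $L=L_AL_B$.

**Step 1: Reduction to the leading term.** Under $H_0$, the expectation $\mathbb E(a_{ij}b_{kl}a_{i'j'}b_{k'l'})$ vanishes unless $\{i,j\}=\{i',j'\}$ and $\{k,l\}=\{k',l'\}$. The last two averages in $T(a,b)$ thus have second moments $O(n^{-3})$ and $O(n^{-4})$.

In $T(a,a)$, the first average has mean one and variance $O(L/n+L^2/n^2)$. Two summands of the second average are orthogonal unless they share two indices, and $\mathbb Ea_{12}^2a_{23}^2\le L$. Its second moment is therefore $O(L/n^2)$, and that of the third average is $O(n^{-4})$. Hence $T(a,a)\to1$ in probability, and likewise $T(b,b)\to1$. It follows that
$$Z_n=\binom n2^{-1/2}\sum_{i<j}a_{ij}b_{ij}+o_P(1).$$

**Step 2: Gaussian replacement.** Write $a_{ij}b_{ij}=\langle\Psi_i,\Psi_j\rangle$, where $\Psi_i$ is the tensor product of the two centered feature vectors. It has mean zero, and its covariance $\Gamma$ satisfies $\operatorname{tr}\Gamma^2=1$ and $\|\Gamma\|=\rho_A\rho_B$. Also $|\langle\Psi_i,\Psi_j\rangle|\le L$ and $\Psi_i^\top\Gamma\Psi_i\le L$.

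Replace the $\Psi_i$ one at a time by independent $\mathcal N(0,\Gamma)$ vectors. For independent vectors $\Xi,\Xi'$ of either type, $\mathbb E\langle\Xi,\Xi'\rangle^4\le9L^2$ and $\mathbb E(\Xi^\top\Gamma\Xi)^2\le3L$. The part $\Delta$ of the normalized sum that involves a given vector is linear in that vector, and
$$\mathbb E\Delta^2=2/n,\qquad\mathbb E\Delta^4\lesssim n^{-4}(nL^2+n^2L).$$
Take a test function with three bounded derivatives. By Taylor's formula and $\mathbb E|\Delta|^3\le(\mathbb E\Delta^2\,\mathbb E\Delta^4)^{1/2}$, the total replacement error is $O((L^2/n^2+L/n)^{1/2})=o(1)$.

For Gaussian vectors $\Xi_i$, the normalized sum equals
$$\sqrt{\frac n{2(n-1)}}\Big(\big|n^{-1/2}\textstyle\sum_i\Xi_i\big|^2-n^{-1}\sum_i|\Xi_i|^2\Big).$$
The last average has mean $\operatorname{tr}\Gamma$ and variance $2/n$. So $Z_n$ has the same subsequential limits as $\mathcal Q_n=2^{-1/2}\sum_i\alpha_i(\xi_i^2-1)$, where the $\alpha_i$ are the eigenvalues of $\Gamma$ and the $\xi_i$ are independent standard normals.

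**Step 3: The two cases.** If $\max\alpha_i\to0$, Lyapunov's theorem gives the normal limit. Suppose instead that $\alpha_1\ge c$. By Cantelli's inequality, the other terms sum to at least $-1$ with probability at least $1/2$. Thus
$$\liminf\mathbb P(Z_n>z)\ge\liminf\mathbb P(\mathcal Q_n>z+1)\ge\tfrac12\mathbb P\big(\xi_1^2>1+\sqrt2(z+2)/c\big)\ge e^{-Cz}.\qquad\square$$

## A.2. Proof of Theorem 2.2

**Step 1: Cell probabilities.** Let $g$ be the vector of masses of $\sigma$. For $k=\mathbf 1\{x=0\}$, the centered operator has the nonzero spectrum of $\operatorname{diag}(g)-gg^\top$. Hence
$$(1-1/N)\|g\|_\infty\le\lambda\le\|g\|_\infty,\qquad s^2=\|g\|_2^2-2\|g\|_3^3+\|g\|_2^4 .$$
Since $\|g\|_\infty\le1/N$, we get $s\sim\|g\|_2$ and $\rho\sim\|g\|_\infty/\|g\|_2$, uniformly over copulas. By (4), $L\lesssim1/\|g\|_2\le N^{p/2}$. So (1) ensures that Lemma 2.1 applies.

**Step 2: Uniformity.** If $p=1$, then $\rho\sim N^{-1/2}$. If $p\ge2$, the copula $\beta_K$ has $\|g\|_\infty=1/N$ and $\|g\|_2^2\le2/N^2$. This proves (a).

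**Step 3: Dimension two.** Fix a bivariate copula, and let $f_K$ be its histogram density on $\mathcal D_K$. These densities form a martingale under Lebesgue measure. Thus $\|f_K\|_2=N\|g\|_2$ is nondecreasing and at least one.

If $\|f_K\|_2\to\infty$, then $\|g\|_\infty/\|g\|_2\le1/\|f_K\|_2\to0$. Otherwise $f_K$ converges in $L^2$ to some $f$, and
$$\|g\|_\infty^2/\|g\|_2^2\le N^2\|g\|_\infty^2\le\max_{Q\in\mathcal D_K}\int_Qf^2\longrightarrow0 .$$
This proves sufficiency in (b). Necessity follows from (c).

**Step 4: Gaussian copulas.** Let $R$ be the equicorrelation matrix with parameter $r$, and put $\theta=1+(p-1)r$. The density of $\mathcal N(0,R)$ relative to $\mathcal N(0,\theta I)$ is $Ce^{-c|z^\perp|^2}$. Here $c\ge0$, and $z^\perp$ is the component of $z$ orthogonal to $(1,\dots,1)$.

Let $F(u)=\Phi(\Phi^{-1}(u)/\sqrt\theta)$ and $v_j=F((j+1)/N)-F(j/N)$. Then
$$g_{(j_1,\dots,j_p)}\le Cv_{j_1}\cdots v_{j_p}.$$
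For fixed $j_1,\dots,j_p\ge1$ the two sides are asymptotically equal, because $z^\perp\to0$ uniformly on that cell.

The function $F$ is concave on $(0,1/2]$, satisfies $F(1-u)=1-F(u)$, and is regularly varying at zero with index $1/\theta$. Hence $v_0=\max_jv_j$ and
$$v_j/v_0\longrightarrow(j+1)^{1/\theta}-j^{1/\theta}.$$
In particular, $\|g\|_\infty\asymp v_0^p$.

If $\theta\le2$, these limits are not square-summable. Fatou's lemma gives $\|g\|_2/v_0^p\to\infty$, so $\rho\to0$.

If $\theta>2$, choose $\eta\in(1/\theta,1/2)$. Concavity and Potter's bound (Bingham et al., 1987, Theorem 1.5.6) give $v_j\le F(j/N)/j\lesssim j^{\eta-1}v_0$ for $1\le j<N/2$. By symmetry, $\|g\|_2\lesssim v_0^p$, so $\rho$ stays away from zero. Lemma 2.1 now gives (c). $\square$

## A.3. Two analytic lemmas

Put $e_l=4^l\sum_{Q\in\mathcal D_l}\sigma(Q)^2$, so that $e_0=1$.

**Lemma A.1.** *If $j\le K$ and $|k(x)|\lesssim\min(2^j,1/|x|)$, then $\|G\|\lesssim\log(2+\max_{l\le j}e_l)$.*

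*Proof.* We have $|k(x)|\lesssim\sum_{l\le j}2^l\mathbf 1\{|x|_\infty\le2^{-l}\}$ on $[-1,1]^p$. Points within sup-distance $2^{-l}$ lie in equal or adjacent cubes of $\mathcal D_l$. Therefore
$$|\langle Gf,f\rangle|\lesssim\sum_{l\le j}\sum_{Q\in\mathcal D_l}c_Q\langle|f|\rangle_Q^2,\qquad c_Q=2^l\sigma(Q)^2,$$
where $\langle\cdot\rangle_Q$ is the $\sigma$-average on $Q$. The dyadic Carleson embedding theorem (see Nazarov et al., 1999) bounds this sum by $4C\|f\|^2$, provided that $\sum_{Q\subseteq P}c_Q\le C\sigma(P)$ for every dyadic cube $P$.

Fix $P$ with positive mass, and put $y_l=2^l\sigma(P)$. By (3) and the definition of $e_l$,
$$\sigma(P)^{-1}\sum_{Q\in\mathcal D_l,\ Q\subseteq P}c_Q\le\min(y_l,\ 1,\ e_l/y_l).$$
Since $y_l$ doubles at each step, the sum over $l$ is $O(\log(2+\max_l e_l))$. $\square$

For a finite positive measure $\sigma$ on $\mathbb R^3$, define
$$\mathcal E(u,v)=\frac1{8\pi}\int_{u\le|t|\le v}\frac{|\hat\sigma(t)|^2}{|t|}\,dt .$$
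The energy $I(\sigma)=\iint|x-y|^{-2}d\sigma d\sigma$ is a constant multiple of $\mathcal E(0,\infty)$. Fix a radial Schwartz function $\phi\ge0$ on $\mathbb R^3$, with $\phi\ge1$ on $[-1,1]^3$ and $\hat\phi$ supported in the unit ball.

We use the following theorem of Erdoğan (2005), in the form recorded by Lucà & Rogers (2019, Section 1). *Let $\tau$ be a positive measure on a unit ball of $\mathbb R^3$, with total mass $\|\tau\|$ and $\tau(B(x,r))\le c_\tau r^2$ for all $x,r$. For $R\ge1$ and $\varepsilon>0$,*
$$\int_{S^2}|\hat\tau(R\omega)|^2d\omega\le C_\varepsilon\,c_\tau\|\tau\|\,R^{-5/4+\varepsilon}.$$

**Lemma A.2.** *If $v\ge2u>0$, then $\mathcal E(v-u,v+u)\lesssim(u/v)^{1/5}\,\mathcal E(0,2v)$.*

*Proof.* **Step 1: An energy form of the theorem.** For $\tau$ supported in a unit cube and all $R\ge0$, we claim that
$$\int_{S^2}|\hat\tau(R\omega)|^2d\omega\lesssim(1+R)^{-6/5}I(\tau).\tag{6}$$
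The deduction is standard (cf. Wolff, 1999). Normalize $I(\tau)=1$. Then $\|\tau\|\le\sqrt3$, which settles $R\le1$.

Split $\tau=\sum_{i\ge0}\tau_i$ according to whether the potential $\int|x-y|^{-2}d\tau(y)$ lies in $[0,1)$ or in $[2^{i-1},2^i)$ with $i\ge1$. A ball of radius $r$ that meets the $i$th level set has $\tau$-mass at most $2^i(2r)^2$. Hence $c_{\tau_i}\lesssim2^i$, and Markov's inequality gives $\|\tau_i\|\lesssim2^{-i}$. The $L^2(S^2)$ norm of $\hat\tau_i(R\,\cdot)$ is thus $O(\min(R^{-5/8+\varepsilon},2^{-i}))$. Taking $\varepsilon=1/100$ and summing over $i$ proves (6).

**Step 2: Smoothing.** Both sides of the lemma scale alike under dilations, so take $u=1$. Let $\chi$ be the autocorrelation of the indicator of the unit ball, normalized by $\chi(0)=1$. It is a characteristic function, vanishes for $|t|\ge2$, and is bounded below for $|t|\le3/2$.

Define a positive measure $\tau$ by $\hat\tau(t)=\hat\sigma(t)\chi(t/v)$. Then $I(\tau)\lesssim\mathcal E(0,2v)$, and $|\hat\sigma|\lesssim|\hat\tau|$ on the shell $S=\{v-1\le|t|\le v+1\}$.

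**Step 3: Localization.** The radial function $w=\mathbf 1_S*\phi$ is bounded below on $S$ and satisfies $w(t)\lesssim(1+||t|-v|)^{-10}$. Let $\tau_Q$ be the restrictions of $\tau$ to the unit lattice cubes. Since $\hat w$ is supported in the unit ball, the functions $\hat\tau_Q$ for distinct nonadjacent cubes are orthogonal in $L^2(w\,dt)$. By (6),
$$\mathcal E(v-1,v+1)\lesssim v^{-1}\sum_Q\int w|\hat\tau_Q|^2\lesssim v^{-1}v^{2-6/5}\sum_QI(\tau_Q)\le v^{-1/5}I(\tau).\qquad\square$$

## A.4. Proof of Theorem 2.3(a) and Proposition 2.5

**Step 1: Inner products of spherical kernels.** For $p\le3$, regard $\sigma$ as a measure on $[0,1)^3$ by appending zero coordinates. This preserves (3). Let $G_j\succeq0$ have kernel $\sin(2^j|x-y|)/|x-y|$, and put
$$G=\sum_{j=1}^mG_j,\qquad H_j=\|G_j\|_{\rm HS},\qquad H=\|G\|_{\rm HS}.$$
For $0<u\le v$,
$$\frac{\sin(ur)\sin(vr)}{r^2}=\frac12\int_{v-u}^{v+u}\frac{\sin(Rr)}r\,dR .$$
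The uniform law on $|t|=R$ has Fourier transform $\sin(R|x|)/(R|x|)$. Integrating the identity against $\sigma\times\sigma$ therefore gives
$$\operatorname{tr}(G_iG_j)=\mathcal E(2^j-2^i,2^j+2^i)\quad(i\le j),\qquad H_j^2=\mathcal E(0,2^{j+1}).\tag{7}$$
For $0\le l\le j$,
$$e_l\le4^l\iint\phi(2^l(x-y))\,d\sigma d\sigma\lesssim2^{-l}\int_{|t|\le2^l}|\hat\sigma|^2\lesssim H_j^2 .$$
The case $l=0$, together with Lemma A.1, yields
$$H^2\ge\sum_jH_j^2\gtrsim m,\qquad\max_j\|G_j\|\lesssim\log(2+H).\tag{8}$$

**Step 2: Almost orthogonality.** We argue in the manner of the Cotlar–Stein lemma. The operator $G$ has the same norm as the block matrix $(G_i^{1/2}G_j^{1/2})_{i,j}$. So $\|G\|\le\|\Theta\|$, where $\Theta_{ij}=\|G_i^{1/2}G_j^{1/2}\|$. By (7), (8) and Lemma A.2,
$$\Theta_{ij}\lesssim\log(2+H),\qquad\Theta_{ij}^2\le\operatorname{tr}(G_iG_j)\lesssim2^{-(j-i)/5}H_j^2\quad(i<j).$$
Bound the band $|i-j|\le D$ by its row sums, and the rest of $\Theta$ by its Frobenius norm. This gives
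$$\|G\|\lesssim D\log(2+H)+2^{-D/10}H .$$
With $D=\lceil10\log_2(2+H)\rceil$, we obtain $\|G\|\lesssim\log^2(2+H)$.

Adding the Gaussian kernel raises the operator norm by at most one and does not lower the Hilbert–Schmidt norm. By (5) and (8), for large $K$ and every copula, $k^{\rm sph}$ satisfies
$$s\gtrsim\sqrt K,\qquad\rho\lesssim K^{-1/2}\log^2K.\tag{9}$$

**Step 3: The other two kernels.** For $k^{\rm mon}$, the squared Hilbert–Schmidt norm $H^2$ is at least a constant times $\sum_{j\le m}e_j$. If $p\le2$, Cauchy–Schwarz gives $e_j\ge4^j2^{-pj}\ge1$. Lemma A.1 bounds the operator norm by $O(\log(2+H))$. Thus $s\gtrsim\sqrt K$ and $\rho\lesssim K^{-1/2}\log K$.

The kernel $N\mathbf 1\{x_r=y_r\}$ defines conditional expectation given the $r$th coordinate, a projection of rank $N$. The kernel of Proposition 2.5 therefore has operator norm at most $p+1$ and Hilbert–Schmidt norm at least $\sqrt N$. Hence $s\gtrsim\sqrt N$ and $\rho\lesssim N^{-1/2}$.

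**Step 4: The null limit.** All three kernels satisfy $\|k_A\|_\infty^2\lesssim Ns_A^2$, so $L_A\lesssim N$.

For $k_B=-|y|$, the quantity $s_B^2$ is the distance variance. It is weakly continuous on laws on $[0,1]^q$ and vanishes only at point masses (Székely et al., 2007). The first coordinate of $[V]$ has variance at least $1/16$. Compactness gives $s_B\gtrsim1$, and hence $L_B\lesssim1$. By (1), $N=o(n)$, so Lemma 2.1 gives the normal limit along every sequence of copulas.

**Step 5: Consistency.** Each weight $\nu_A$ dominates a fixed Gaussian weight. Under a fixed alternative, (2) and Fatou's lemma give $\liminf\mathbb ET(a,b)>0$. In all three cases $\mathbb Ea_{12}^2\lesssim N$, and $b$ is bounded. The usual variance bound for U-statistics gives $\operatorname{Var}T(a,b)\lesssim N/n\to0$. Since $T(a,a)T(b,b)=O_P(N)$, we conclude that $Z_n\to\infty$ in probability. $\square$

**Remark.** Each sphere may be replaced by an annulus so thin that $k^{\rm sph}$ changes by at most one on $[-1,1]^p$. Then $\lambda$ and $s$ change by at most one. The theorem therefore also holds with an ordinary weight function $w_0^2$.

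## A.5. Proof of Theorem 2.3(b)

Steps 1 and 2 require only $p\ge3$, and are used again in Section A.6.

**Step 1: Decomposition by frequency.** Write $\nu=\int\omega_r\,\Lambda(dr)$. For a radial weight, $\omega_r$ is the uniform law on the sphere of radius $r$. For a monotone weight, we use the uniform law on the ball instead. In both cases $\int\min(1,r^2)\,d\Lambda<\infty$.

The standard Bessel estimate gives $|\hat\omega_r(x)|\lesssim(1+r|x|)^{-\kappa}$, with $\kappa=(p-1)/2$ for spheres and $\kappa=(p+1)/2$ for balls. With $c_0=p^{-1/2}$, set
$$J_0=(0,c_0],\qquad J_l=(c_02^{l-1},c_02^l]\ \ (0<l<K),\qquad J_K=(c_02^{K-1},\infty).$$
Put $\gamma_0=\int_{J_0}r^2d\Lambda$ and $k_0=\int_{J_0}(\hat\omega_r-1)\,d\Lambda$. For $l\ge1$, put $\gamma_l=\Lambda(J_l)$ and $k_l=\int_{J_l}\hat\omega_r\,d\Lambda$. We may take $k=\sum_lk_l$, and
$$|k_l(x)|\lesssim\gamma_l(1+2^l|x|)^{-\kappa}.\tag{10}$$
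This holds for all $x$ if $l\ge1$, and on $[-1,1]^p$ if $l=0$.

Define
$$S_i=N^{-p}\sum_{x\in N^{-1}\mathbb Z^p,\ |x|_\infty<2^{-i}}k(x)^2 .$$
The independence copula has $s^2\le S_0$. Next let $\mu_0$ be a copula with density at most $D$, so that $D\ge1$. Separating the small block of $\beta_l$ and using (4), we find that the copula $(1-\varepsilon)\mu_0+\varepsilon\beta_l$ has
$$s^2\lesssim DS_0+\varepsilon^22^{l(p-2)}S_l.\tag{11}$$

**Step 2: Two lower bounds for $\lambda$.** Both of the following hold uniformly over weights.

(i) There is an $l_0\ge1$ such that $\lambda\ge\gamma_l\sigma(Q)/4$ for every copula, all $l_0\le l\le K$, and all $Q\in\mathcal D_l$.

(ii) For each fixed $l$, the independence copula has $\lambda\ge c(l)\gamma_l$ for all large $K$, where $c(l)>0$.

For (i), let $G_l\succeq0$ have kernel $k_l$. For grid points $x,y\in Q$ we have $k_l(x-y)\ge\gamma_l/2$. Indeed, $|\langle t,x-y\rangle|\le1$ at the relevant frequencies if $l<K$, and $x=y$ if $l=K$. By (3) and (10), $\langle G_l1,1\rangle\lesssim\gamma_l\,l\,2^{-l}$. So $f=\mathbf 1_Q-\sigma(Q)$ satisfies
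$$\langle G_lf,f\rangle^{1/2}\ge\sigma(Q)\sqrt{\gamma_l}\,\big(2^{-1/2}-C\sqrt{l2^{-l}}\big).$$
The function $f$ has mean zero and $\|f\|^2\le\sigma(Q)$. The other pieces of $k$ contribute nonnegatively on mean-zero functions. This proves (i).

For (ii), test with the centered first coordinate. This gives $\lambda\ge\int|F_K|^2d\nu$, where $F_K(t)=\operatorname{Cov}([U]_1,e^{\mathrm i\langle t,[U]\rangle})$. Let $F$ be the same function with $U$ in place of $[U]$. Then $|F_K-F|\lesssim|t|/N$ and $F(t)=\mathrm it_1/12+O(|t|^2)$.

The function $F$ is a product of nonzero analytic functions of single coordinates, so its zeros lie in countably many hyperplanes. Thus $r^{-2}\int|F|^2d\omega_r$ is bounded below on $(0,c_02^l]$. The same then holds for $F_K$ when $K$ is large. Integrating over $J_l$ proves (ii).

**Step 3: The dominant scale.** Under the hypotheses of the theorem, $\kappa\ge3/2$. Let $M=\max_l2^{-5l/4}\gamma_l>0$, attained at $l=l_n$. Summing (10) gives, on $[-1,1]^p$,
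$$|k(x)|\lesssim M\max(|x|,1/N)^{-5/4},\qquad\text{and hence}\qquad S_i\lesssim M^22^{-i(p-5/2)}\quad(0\le i\le K).\tag{12}$$
If $l_n\ge l_0$, then (i), (11) and (12) show that $(1-\varepsilon)\mu_0+\varepsilon\beta_{l_n}$ satisfies
$$\lambda\gtrsim\varepsilon2^{l_n/4}M,\qquad s^2\lesssim M^2\big(D+\varepsilon^22^{l_n/2}\big).\tag{13}$$

**Step 4: One copula for infinitely many $n$.** Let $\mathcal S$ be any infinite set of sample sizes. We claim that some absolutely continuous copula satisfies, for some $c>0$,
$$\rho>c\quad\text{and}\quad s>cM\qquad\text{for infinitely many }n\in\mathcal S.\tag{14}$$
If $l_n$ takes one value infinitely often on $\mathcal S$, the independence copula works by (ii) and (12).

Otherwise $l_n\to\infty$ along $\mathcal S$. Copula densities form a closed subset of $L^1$, and hence a complete metric space. Bounded densities are dense in it, by dyadic averaging. Let $O_J$ consist of the copula densities that satisfy both inequalities in (14) for some $n\in\mathcal S$ with $n\ge J$.

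The set $O_J$ is open, because $\lambda$ and $s$ are continuous in the cell probabilities. Fix $\mu_0$ with bounded density and $\varepsilon\in(0,1)$, and let $n\to\infty$ in (13). For a constant $c$ depending only on $p$, the perturbed copula eventually belongs to $O_J$. It lies within $2\varepsilon$ of $\mu_0$, so $O_J$ is dense. Baire's theorem gives a copula in $\bigcap_JO_J$, which proves the claim.

**Step 5: Breakdown.** Apply the claim to the first vector. Then apply it to the second vector along the resulting subsequence. By (3) and (12),
$$\|k\|_\infty\lesssim MN^{5/4},\qquad\max_x\mathbb Ek(x-[U])^2\lesssim M^2\sum_{i\le K}2^{5i/2-i}\lesssim M^2N^{3/2}.$$
Along the final subsequence, $\rho_A\rho_B$ is bounded below, and (4) and (14) give $L_AL_B=O(N^3)$. Since $p+q\ge6$, condition (1) gives $N^3=o(n)$. Lemma 2.1 completes the proof. $\square$

## A.6. Proof of Theorem 2.4

The upper bound is (9). For the lower bound, use the decomposition of Section A.5 with spheres, so that $\kappa=1$. Let $M=\max_l2^{-l}\gamma_l$, attained at $l$.

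Take the independence copula if $l<l_0$, and $\beta_l$ otherwise. By (i) and (ii), $\lambda\gtrsim M$. By (11), it suffices to prove
$$S_i\lesssim KM^22^{-i}\qquad(0\le i\le K).$$

The sum $\sum_{j\le i}k_j$ is $O(M2^i)$ pointwise, so it contributes $O(M^22^{-i})$. For the other pieces, use the inner product
$$\langle f,g\rangle_i=N^{-3}\sum_{x\in N^{-1}\mathbb Z^3}f(x)g(x)\phi(2^ix).$$
By (10), $|k_j(x)|\lesssim M\min(N,1/|x|)$. Hence $\|k_j\|_i^2\lesssim M^22^{-i}$ for $i<j\le K$.

Suppose $i<j'\le j-4$ and $j<K$. The Schwartz function $k_jk_{j'}\phi(2^i\cdot)$ has Fourier support in $\{2^j/5\le|t|\le2^j\}$, which misses $2\pi N\mathbb Z^3$. Poisson summation gives $\langle k_j,k_{j'}\rangle_i=0$.

Treat $k_K$ separately, and split the remaining indices into residue classes modulo four. Then $\|\sum_{j>i}k_j\|_i^2\lesssim KM^22^{-i}$, as required. $\square$

## A.7. Proof of Proposition 2.6

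Let $\hat a,\hat b,\hat Z_n$ be computed from ranks. In every application of Lemma 2.1 above, $\|k_A\|_\infty^2=O(N^ps_A^2)$ and $\|k_B\|_\infty^2=O(N^qs_B^2)$. It suffices to show that $\hat Z_n-Z_n=o_P(1)$ in these cases.

**Step 1: Few observations change cells.** Fix a coordinate and a grid threshold $t$. The sets of observations below $t$ before and after ranking are nested. Their sizes are $\operatorname{Bin}(n,t)$ and $\lceil nt\rceil$. Summing over thresholds, the fraction of observations that change cells is $O_P(N/\sqrt n)$. Therefore
$$T(\hat a-a,\hat a-a)=O_P\big(\|k_A\|_\infty^2N/\sqrt n\big)=o_P(s_A^2).$$
Since $T(a,a)/s_A^2\to1$, the normalizations of $a$ and $\hat a$ differ by $o_P(1)$ in the seminorm defined by $T$. The same holds for $b$.

**Step 2: Permutation variance.** Symmetric off-diagonal arrays, modulo those of the form $f_i+f_j$, carry the irreducible representation $(n-2,2)$ of the symmetric group. Its dimension is $n(n-3)/2$, and $T$ is an invariant inner product on it. If $b'^{\,*}$ is a uniformly random relabeling of $b'$, Schur orthogonality gives
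$$\mathbb E\,T(a',b'^{\,*})^2=\frac{2\,T(a',a')\,T(b',b')}{n(n-3)}.$$
Under $H_0$, the labeling of the $Y$-sample is uniform given the $X$-sample and the unordered $Y$-sample. Write $\hat Z_n-Z_n$ as two bilinear terms, each containing one of the differences of normalized arrays from Step 1. By the identity, both have conditional second moment $o_P(1)$. $\square$
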